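# A Short Convergence Proof for Moshpit SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Moshpit SGD, introduced by Ryabinin, Gorbunov, Plokhotnyuk and Pekhimenko, trains a model on peers that average their parameters inexactly and may disappear. Its main guarantee is that it nevertheless matches the iteration complexity of Local SGD. We prove this guarantee for strongly convex, convex and non-convex objectives from two short lemmas. One bounds the disagreement between peers in all three cases. The other is a three-point inequality that supplies both contraction and descent in the convex cases. The argument also removes factors in the original bounds that blow up as the peer-vanishing parameter approaches its limit. We include short proofs of the two accompanying averaging theorems, one of which requires a corrected constant.

## 1 Introduction

Training on unreliable devices makes global synchronization expensive, since one failure can stall every worker. Moshpit All-Reduce [1] avoids this by averaging within small groups that change from round to round. Moshpit SGD alternates this protocol with local gradient steps.

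The main theoretical result of [1] is the convergence theorem for Moshpit SGD, stated there in a convex part (Theorem 3.3) and a non-convex part (Theorem 3.4). Its proof develops four lemmas and imports four more. In particular, it bounds the disagreement between peers twice. The convex bound follows every pair of peers. The non-convex bound expands the iterates into sums of gradients, which produces an inequality that must be solved jointly with the descent estimate.

Both calculations can be replaced by one observation. The *unnormalized* sum of squared deviations from the mean cannot increase when a peer leaves. A gradient step multiplies it by at most the squared Lipschitz constant of the step, and noise adds its variance. This gives a scalar recursion that involves neither function values nor gradient norms.

This paper contains the following results:

- **A self-contained proof of the convergence theorem.** It covers inexact averaging and vanishing peers, and uses no lemma from [1].
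- **Sharper bounds.** The inverse powers of $1-\delta_{pv,1}$ and $1-2\delta_{pv,1}$ in [1] disappear. We also cover both choices of output weights in [1], which differ between its main text and its appendix.
- **Short proofs of the averaging theorems.** The equality in Theorem 3.2 of [1] is false as printed. We prove the correct equality, which is known, and deduce that the printed expression is an upper bound.

## 2 Related Work

### 2.1 Local SGD

Following the mean iterate and bounding the disagreement separately is the approach of Stich [2]. Khaled et al. [3] and Woodworth et al. [4] sharpened it, and Wang et al. [5] give a compact version for convex objectives. These analyses assume exact averaging and a fixed set of workers. We keep their overall plan.

The closest precedent for our disagreement bound is the variance argument of Luo et al. [6], discussed in [7, Appendix B.2]. It measures deviations from a gradient step taken at the mean. We apply this idea to the unnormalized sum, which lets it absorb departures.

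The three-point identity is due to Chen and Teboulle [8]. Our way of estimating its terms follows the analysis of random reshuffling by Mishchenko et al. [9]. Thus the tools are known. Our contribution is their combination into a shorter proof of a stronger theorem.

### 2.2 Averaging in groups

Boyd et al. [10] analyze randomized gossip using the fact that an averaging matrix is a projection. Exact mean-square rates for one random pair or block per round appear in [11, 12]. For a random partition, the one-round identity is the classical permutation mean of the between-groups sum of squares. Chiclana [13, Theorem 1.6 and Corollary 1.7] proves a more general identity that contains the rate in Theorem 3.2 below, so we claim no novelty for that rate. Our correctness proof uses a one-gap version of the sorting argument of Nedić et al. [14].

## 3 Moshpit SGD

Section 3.1 treats the correctness of the averaging protocol, and Section 3.2 gives the rates for averaging and optimization. Theorems are numbered as in [1]. Complete proofs are in Appendices A and B.

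### 3.1 Moshpit All-Reduce

Each of $N$ peers holds a vector $\theta_i\in\mathbb R^n$ and a key consisting of $d-1$ integers. In a round without failures, peers with equal keys form an ordered group and replace their vectors by the group mean. Each peer then deletes the first entry of its key and appends its position in the group. A round with failures still averages over the blocks of some partition, with peers that skip the round counted as singletons.

The correctness theorem of [1] assumes positive success probabilities and random orders. We make these hypotheses precise as follows.

**Theorem 3.1 (Correctness).** *Suppose that, given the past, each round has no failures with probability at least $\alpha>0$, and that in such a round the groups are ordered independently and uniformly. Then almost surely every local vector converges to $\overline\theta=\frac1N\sum_i\theta_i$.*

As in [1], the hypotheses serve only to make every pair of peers average together infinitely often. The rest of the proof is deterministic (Appendix A.1).

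### 3.2 Convergence analysis

#### 3.2.1 Mixing properties

**Theorem 3.2 (Averaging rate).** *Let $N\ge2$. In each round, independently of earlier rounds, split the peers uniformly at random into $r$ nonempty groups of prescribed sizes and average within the groups. The sizes may depend on the round. After $T$ rounds,*

$$
\mathbb E\Big[\frac1N\sum_{i=1}^N\|\theta_i^T-\overline\theta\|^2\Big]
=\Big(\frac{r-1}{N-1}\Big)^T\frac1N\sum_{i=1}^N\|\theta_i-\overline\theta\|^2. \tag{1}
$$

In [1], equality is asserted with the factor $\frac{r-1}N+\frac r{N^2}$. This fails for $r=1$, when one round gives the exact mean. The discrepancy comes from the probability that two given peers lie in a given group of size $m$. It equals $\frac{m(m-1)}{N(N-1)}$, whereas [1] uses $\frac{m(m-1)}{N^2}$. Since

$$
\frac{r-1}N+\frac r{N^2}-\frac{r-1}{N-1}=\frac{N-r}{N^2(N-1)}\ge0,
$$

equation (1) implies the printed formula with "$\le$" in place of "$=$".

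#### 3.2.2 Optimization

As in the convergence theorem of [1], all peers share one objective $f$ and start at $\theta^0$. The active peers form possibly random sets $\{1,\dots,N\}=P_0\supseteq P_1\supseteq\cdots$, with sizes $N_k=|P_k|$.

At step $k$, each peer $i\in P_{k+1}$ forms $\theta_i^k-\gamma g_i^k$. If the communication period $\tau\ge1$ divides $k+1$, these vectors pass through Moshpit All-Reduce. The resulting vectors are the iterates $\theta_i^{k+1}$. Define

$$
\theta^k=\frac1{N_k}\sum_{i\in P_k}\theta_i^k,\qquad
\widehat\theta^{k+1}=\frac1{N_k}\sum_{i\in P_k}(\theta_i^k-\gamma g_i^k),\qquad
V_k=\frac1{N_k}\sum_{i\in P_k}\|\theta_i^k-\theta^k\|^2.
$$

Thus $\widehat\theta^{k+1}$ is the mean that would result if nobody left. Let $\mathbb E_k$ denote expectation given the history up to and including $P_k$ and the iterates $\theta_i^k$.

**Assumption 3.1 (Noise).** Given this history, the vectors $g_i^k$, $i\in P_k$, are independent and satisfy

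$$
\mathbb E_k g_i^k=\nabla f(\theta_i^k),\qquad \mathbb E_k\|g_i^k-\nabla f(\theta_i^k)\|^2\le\sigma^2.
$$

**Assumption 3.2 (Averaging and departures).** For all integers $a,k\ge0$,

$$
N_k\ge N_{\min},\qquad N_{a\tau}\le2N_{(a+1)\tau},\qquad \mathbb E V_{a\tau}\le\gamma^2\delta_{aq}^2. \tag{2}
$$

In the convex case, with $\theta^*$ a minimizer of $f$,

$$
\mathbb E\big[\|\theta^{k+1}-\theta^*\|^2-\|\widehat\theta^{k+1}-\theta^*\|^2\big]
\le\delta_{pv,1}\gamma\mu\,\mathbb E\|\theta^k-\theta^*\|^2+\gamma^2\delta_{pv,2}^2. \tag{3}
$$

In the non-convex case,

$$
\mathbb E\big[\langle\nabla f(\theta^k),\theta^{k+1}-\widehat\theta^{k+1}\rangle+L\|\theta^{k+1}-\widehat\theta^{k+1}\|^2\big]
\le\delta_{pv,1}\gamma\,\mathbb E\|\nabla f(\theta^k)\|^2+L\gamma^2\delta_{pv,2}^2. \tag{4}
$$

These are the hypotheses of [1], read as its proofs use them and imposed at the chosen stepsize. Those proofs use fresh, independent gradient noise and the index $(a+1)\tau$, which is misprinted as $a(\tau+1)$ in the original assumption. The left side of (3) is the inner product from [1], rewritten as a difference of squares.

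Two combinations of parameters govern all the bounds:

$$
A=\frac{\sigma^2}{N_{\min}}+\delta_{pv,2}^2,\qquad B=\delta_{aq}^2+(\tau-1)\sigma^2.
$$

**Theorem 3.3 (Convex case).** *Let $f$ be $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$. Let Assumptions 3.1 and 3.2 hold with $\delta_{pv,1}\in[0,1]$. Fix $\varepsilon>0$ and $\nu\in[0,\mu]$, and set $R_0=\|\theta^0-\theta^*\|$ and*

$$
\frac1\gamma=2L+\frac{32A}\varepsilon+8\sqrt{\frac{LB}\varepsilon},\qquad
w_k=(1-\gamma\nu)^{-(k+1)},\qquad
\overline\theta^K=\frac{\sum_{k=0}^Kw_k\theta^k}{\sum_{k=0}^Kw_k}.
$$

*Then $\mathbb E f(\overline\theta^K)-f(\theta^*)\le\varepsilon$ whenever*

$$
K\ge\frac4{\gamma\nu}\ln\Big(1+\frac{4\nu R_0^2}\varepsilon\Big)\quad(\nu>0),
\qquad
K\ge\frac{16R_0^2}{\gamma\varepsilon}\quad(\nu=0).
$$

The choice $\nu=\mu$ gives the weights in the main text of [1]. The iteration complexities for $\mu>0$ and $\mu=0$ are then, respectively,

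$$
\widetilde{\mathcal O}\Big(\frac L\mu+\frac A{\mu\varepsilon}+\sqrt{\frac{LB}{\mu^2\varepsilon}}\Big),
\qquad
\mathcal O\Big(\frac{LR_0^2}\varepsilon+\frac{R_0^2A}{\varepsilon^2}+\frac{R_0^2\sqrt{LB}}{\varepsilon^{3/2}}\Big).
$$

The first is the bound of [1] without its factor $(1-\delta_{pv,1})^{-1}$, and the second is the same as in [1]. The choice $\nu=(1-\delta_{pv,1})\mu$ gives the weights and complexity in the appendix of [1].

**Theorem 3.4 (Non-convex case).** *Let $f$ be $L$-smooth with $f\ge f_*$. Let Assumptions 3.1 and 3.2 hold with $\delta_{pv,1}\in[0,\frac12]$. Fix $\varepsilon>0$, and set $\Delta_0=f(\theta^0)-f_*$ and*

$$
\frac1\gamma=8L\Big(\tau+\frac{2A}{\varepsilon^2}+\frac{\sqrt B}\varepsilon\Big).
$$

*For every positive integer $K\ge8\Delta_0/(\gamma\varepsilon^2)$, a uniformly chosen iterate $\theta^K_{\rm rand}$ among $\theta^0,\dots,\theta^{K-1}$ satisfies $\mathbb E\|\nabla f(\theta^K_{\rm rand})\|^2\le\varepsilon^2$.*

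The iteration complexity is therefore

$$
\mathcal O\Big(\frac{L\Delta_0}{\varepsilon^2}\Big[\tau+\frac A{\varepsilon^2}+\frac{\sqrt B}\varepsilon\Big]\Big).
$$

This implies the bound of [1], where each of these terms carries an extra factor $(1-2\delta_{pv,1})^{-3/2}$ or $(1-2\delta_{pv,1})^{-2}$.

## 4 Comparison of the proofs

The proof in [1] is the only earlier one we know for Theorems 3.3 and 3.4 in their full generality. The table shows what replaces each of its parts.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Convex disagreement | Pairwise distances, conditioned on future departures | Lemma B.1 |
| Non-convex disagreement | An imported bound on dependent sums, a double summation, and two absorption steps | Lemma B.1 again |
| Convex descent | Separate estimates of an inner product and a gradient norm | Lemma B.2 |
| Contraction of a gradient step | An imported lemma | Lemma B.2 with $x=y$ |
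| Stepsize selection | Two imported tuning lemmas | Direct substitution |

The simplification also applies to ordinary Local SGD. The convex analyses [3–5] make separate calculations for descent and disagreement, and do not cover non-convex objectives. Here one inequality drives both convex estimates. The non-convex disagreement bound needs only a different Lipschitz constant.

## 5 Conclusion and future work

The convergence of Moshpit SGD follows from one recursion for a sum of squares and one three-point inequality. The recursion never conditions on future departures, so peers may leave in response to their own gradients, provided Assumption 3.2 holds. We have not treated peers with different objectives, or proved a rate like (1) for the key-based protocol. Both lie outside the four theorems considered here.

# Supplementary Material

## A Proofs of the Mixing Properties

Averaging acts on each coordinate separately and preserves the mean. We may therefore assume that the peers hold scalars forming a vector $x\in\mathbb R^N$ with $x\perp\mathbf 1$.

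A round multiplies $x$ by the matrix $\Pi$ with entries $1/|J|$ on $J\times J$ for each group $J$, and zeros elsewhere. This matrix is an orthogonal projection. It fixes $\mathbf 1$, and its trace is the number of groups.

### A.1 Proof of Theorem 3.1

Fix two peers. In a round without failures, either they average together, or they lie in different groups and both come first with probability at least $N^{-2}$. After $d-1$ consecutive rounds of the latter kind their keys agree. Hence, given any past, they average together within $d$ rounds with probability at least $(\alpha/N^2)^d$. Almost surely, then, every pair averages together infinitely often. Fix such an outcome.

Let $x^t$ be the vector after $t$ rounds. By Pythagoras,

$$
\|x^{t+1}\|^2=\|x^t\|^2-\|x^{t+1}-x^t\|^2.
$$

Suppose $x^t\ne0$. Its entries have mean zero, so their range is at least $\|x^t\|/\sqrt N$. Two consecutive entries in sorted order are thus separated by a gap $g\ge\|x^t\|/N^{3/2}$.

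Every peer stays on its side of this gap until some group contains peers from both sides. In the first such round $t'>t$, two values at distance at least $g$ become equal, so one of them moves by at least $g/2$. Therefore

$$
\|x^{t'}\|^2\le\Big(1-\frac1{4N^3}\Big)\|x^t\|^2.
$$

Repeating the argument shows that the nonincreasing sequence $\|x^t\|$ tends to zero. ∎

### A.2 Proof of Theorem 3.2

The law of the partition is invariant under relabeling the peers, so $\mathbb E\Pi=\lambda I+\beta\mathbf 1\mathbf 1^\top$ for some scalars $\lambda,\beta$. Row sums give $\lambda+N\beta=1$, and the trace gives $N\lambda+N\beta=r$. Hence $\lambda=\frac{r-1}{N-1}$. For $x\perp\mathbf 1$,

$$
\mathbb E\|\Pi x\|^2=x^\top(\mathbb E\Pi)x=\lambda\|x\|^2.
$$

Applying this in each round, conditionally on the earlier ones, gives (1). ∎

**Remark A.1.** If the rounds have independent random numbers of groups $r_t$, the same proof gives the factor $\prod_{t=1}^T\frac{\mathbb Er_t-1}{N-1}$.

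## B Convergence Proofs for Moshpit SGD

### B.1 Basic Facts and the Disagreement Bound

Write

$$
G(x)=x-\gamma\nabla f(x),\qquad D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle.
$$

The function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. Integrating along a segment then gives $D(x,y)\le\frac L2\|x-y\|^2$. It is $\mu$-strongly convex if $D(x,y)\ge\frac\mu2\|x-y\|^2$. For convex $L$-smooth $f$ we also have the standard bound

$$
\|\nabla f(x)-\nabla f(y)\|^2\le2L\,D(x,y). \tag{5}
$$

Indeed, $D(\cdot,y)$ is nonnegative and $L$-smooth, and a gradient step from $x$ with stepsize $1/L$ lowers it by at least $\|\nabla f(x)-\nabla f(y)\|^2/(2L)$.

All iterates have finite second moments, by induction on $k$. Put $h^k=\frac1{N_k}\sum_{i\in P_k}\nabla f(\theta_i^k)$. By Assumption 3.1, $\mathbb E_k\widehat\theta^{k+1}=\theta^k-\gamma h^k$, and for any $z$ determined by the history,

$$
\mathbb E_k\|\widehat\theta^{k+1}-z\|^2\le\|\theta^k-\gamma h^k-z\|^2+\frac{\gamma^2\sigma^2}{N_{\min}}. \tag{6}
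$$

**Lemma B.1.** *Suppose Assumption 3.1 and (2) hold, and $G$ is $\rho$-Lipschitz with $\rho\ge1$. Then $\mathbb EV_k\le2\rho^{2(\tau-1)}\gamma^2B$ for all $k$.*

*Proof.* Let

$$
S_k=N_kV_k=\min_z\sum_{i\in P_k}\|\theta_i^k-z\|^2.
$$

Fix a multiple $s$ of $\tau$. For $s\le k<s+\tau-1$, step $k$ involves no averaging. Choosing $z=G(\theta^k)$ and restoring the terms of departed peers gives

$$
S_{k+1}\le\sum_{i\in P_k}\|\theta_i^k-\gamma g_i^k-G(\theta^k)\|^2.
$$

Consequently,

$$
\mathbb E_kS_{k+1}\le\sum_{i\in P_k}\big(\|G(\theta_i^k)-G(\theta^k)\|^2+\gamma^2\sigma^2\big)\le\rho^2S_k+N_s\gamma^2\sigma^2.
$$

Divide by $N_s$, which is determined by the history, and take expectations. Starting from $\mathbb E[S_s/N_s]\le\gamma^2\delta_{aq}^2$ and iterating at most $\tau-1$ times, we obtain

$$
\mathbb E[S_k/N_s]\le\rho^{2(\tau-1)}\gamma^2B\qquad(s\le k<s+\tau).
$$

Finally, $N_k\ge N_{s+\tau}\ge N_s/2$, so $V_k\le2S_k/N_s$. ∎

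### B.2 Convex Case

**Lemma B.2.** *If $f$ is convex and $L$-smooth and $0<\gamma\le1/(2L)$, then for all $x,y,z$,*

$$
\|x-\gamma\nabla f(y)-G(z)\|^2\le\|x-z\|^2-2\gamma D(x,z)-\gamma D(z,y)+\gamma L\|x-y\|^2.
$$

*Proof.* The definition of $D$ gives $\langle\nabla f(y)-\nabla f(z),x-z\rangle=D(x,z)+D(z,y)-D(x,y)$. The left side of the claim therefore equals

$$
\|x-z\|^2-2\gamma\big[D(x,z)+D(z,y)-D(x,y)\big]+\gamma^2\|\nabla f(y)-\nabla f(z)\|^2.
$$

The last term is at most $\gamma D(z,y)$ by (5), and $2D(x,y)\le L\|x-y\|^2$. ∎

**Proof of Theorem 3.3.** Taking $x=y$ in Lemma B.2 shows that $G$ is 1-Lipschitz. Lemma B.1 then gives $\mathbb EV_k\le2\gamma^2B$.

Next take $(x,y,z)=(\theta^k,\theta_i^k,\theta^*)$. Here $G(\theta^*)=\theta^*$ and $D(\theta^*,\theta_i^k)\ge\frac\mu2\|\theta_i^k-\theta^*\|^2$. Average over $i\in P_k$, applying Jensen's inequality to this lower bound and to the left side:

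$$
\|\theta^k-\gamma h^k-\theta^*\|^2\le\Big(1-\frac{\gamma\mu}2\Big)\|\theta^k-\theta^*\|^2-2\gamma\big(f(\theta^k)-f(\theta^*)\big)+\gamma LV_k.
$$

Put $R_k^2=\mathbb E\|\theta^k-\theta^*\|^2$, $e_k=\mathbb Ef(\theta^k)-f(\theta^*)$, $b=\gamma A+2L\gamma^2B$ and $p=1-\gamma\nu/4$. By (3), (6) and $\delta_{pv,1}\le1$,

$$
R_{k+1}^2\le\Big(1+\frac{\gamma\mu}2\Big)R_k^2-2\gamma e_k+\gamma b
\le pR_k^2-\frac\gamma2e_k+\gamma b.
$$

The second inequality uses $\nu R_k^2\le\mu R_k^2\le2e_k$. Multiply by $p^{K-k}$ and sum over $k=0,\dots,K$. With $H=\sum_{j=0}^Kp^j$, this gives

$$
\sum_{k=0}^Kp^{K-k}e_k\le\frac{2p^{K+1}R_0^2}\gamma+2bH. \tag{7}
$$

The normalized weights in $\overline\theta^K$ are $q^{K-k}/Q$, where $q=1-\gamma\nu\in(0,p]$ and $Q=\sum_{j=0}^Kq^j$. The geometric sum formula gives $H\le4Q$, so these weights are at most $4p^{K-k}/H$. Convexity, $e_k\ge0$ and (7) yield

$$
\mathbb Ef(\overline\theta^K)-f(\theta^*)\le\frac{8p^{K+1}R_0^2}{\gamma H}+8\gamma A+16L\gamma^2B.
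$$

The choice of $\gamma$ makes each of the last two terms at most $\varepsilon/4$. For $\nu=0$, the first term equals $8R_0^2/(\gamma(K+1))$. For $\nu>0$, it equals

$$
\frac{2\nu R_0^2}{p^{-(K+1)}-1}\le\frac{2\nu R_0^2}{\exp(\gamma\nu(K+1)/4)-1}.
$$

In both cases the condition on $K$ makes it at most $\varepsilon/2$. ∎

### B.3 Non-Convex Case

**Proof of Theorem 3.4.** The map $G$ is $(1+\gamma L)$-Lipschitz, and $\gamma L\tau\le\frac18$. Lemma B.1 gives

$$
\mathbb EV_k\le2\exp(1/4)\,\gamma^2B\le3\gamma^2B.
$$

Write $u=\nabla f(\theta^k)$ and $v=h^k-u$. Jensen's inequality and smoothness give $\|v\|^2\le L^2V_k$. By smoothness and $\frac12\|x+y\|^2\le\|x\|^2+\|y\|^2$,

$$
\begin{aligned}
f(\theta^{k+1})-f(\theta^k)\le{}&\big[\langle u,\widehat\theta^{k+1}-\theta^k\rangle+L\|\widehat\theta^{k+1}-\theta^k\|^2\big]\\
&+\big[\langle u,\theta^{k+1}-\widehat\theta^{k+1}\rangle+L\|\theta^{k+1}-\widehat\theta^{k+1}\|^2\big].
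\end{aligned}
$$

By (4), the second bracket has expectation at most $\frac\gamma2\mathbb E\|u\|^2+L\gamma^2\delta_{pv,2}^2$. By (6) and $\gamma L\le\frac18$, the first has conditional expectation at most

$$
\gamma\Big(-\langle u,u+v\rangle+\frac18\|u+v\|^2\Big)+\frac{L\gamma^2\sigma^2}{N_{\min}}.
$$

The expression in parentheses equals $-\frac34\|u\|^2+\frac54\|v\|^2-\frac18\|u+3v\|^2$. Dropping the last square and adding the two bounds, we obtain

$$
\mathbb Ef(\theta^{k+1})-\mathbb Ef(\theta^k)\le-\frac\gamma4\mathbb E\|\nabla f(\theta^k)\|^2+L\gamma^2A+\frac{15}4L^2\gamma^3B.
$$

Summing over $k<K$ and using $f\ge f_*$ gives

$$
\mathbb E\|\nabla f(\theta_{\rm rand}^K)\|^2\le\frac{4\Delta_0}{\gamma K}+4L\gamma A+15L^2\gamma^2B.
$$

By the choices of $K$ and $\gamma$, the three terms are at most $\varepsilon^2/2$, $\varepsilon^2/4$ and $\varepsilon^2/4$, respectively. ∎
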